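\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{mypro}{Proposition}[section]
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mydef}{Definition}[section]
\newtheorem{mylem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tR}{\widetilde{R}}
\newcommand{\op}{\mathrm{open}}
\newcommand{\ob}{\mathrm{obs}}
\newcommand{\fu}{\mathrm{full}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{\bf Robust Stochastic Linear-Quadratic Stackelberg Game with a State-Observing Follower: A Sharp Lower Bound on the Leader's Worst-Case Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:} This paper studies the zero-sum Stackelberg differential game of Xiang and Shi, in which the two players guard against different drift disturbances. Their follower never reacts to the realized state. If he may, he has many optimal strategies, and we ask what the leader can guarantee against all of them. We measure her loss against her rent, the excess of her original value over her value against a fully informed follower. For nonnegative state weights, a uniformly positive control weight of the follower and proportional disturbance penalties, she loses at least the fraction $(\alpha-\alpha_*)/(\alpha+\gamma)$ of any finite rent. Here $\alpha,\gamma$ are the attenuation parameters and $\alpha_*<\alpha$ is the critical level. The constant is best possible. She loses exactly the whole rent if the game without uncertainty is uniformly convex-concave, the drift known to her is deterministic, continuous and initially nonzero, and $\alpha,\gamma$ are large. In an indefinite example the loss is infinite.

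\vspace{2mm}
\noindent{\bf Keywords:} Stackelberg differential game, drift uncertainty, state feedback, optimal stopping, sharp lower bound

\section{Introduction}

In a Stackelberg game the leader commits to a control and the follower responds. The {\it stochastic linear-quadratic} (SLQ) theory goes back to Bagchi and Ba\c{s}ar \cite{BB81}. Yong \cite{Yong02} allowed indefinite weights and controls in the diffusion. For zero-sum criteria, Sun et al. \cite{SWW23} proved under uniform convexity-concavity that the Stackelberg equilibrium is the saddle point studied by Sun \cite{Sun21}.

Model uncertainty is often described by a penalized adversarial drift, as in van den Broek et al. \cite{BES03}. Huang et al. \cite{HWW22} brought this approach to Stackelberg games. Xiang and Shi \cite{XS24} treated a zero-sum game with drift disturbance $f_1+f_2$, where the leader knows $f_1$ and the follower knows neither term. For an $n$-dimensional state, they represented the equilibrium in feedback form through a $10n\times10n$ Riccati equation. They later studied a robust incentive problem of mean field type \cite{XS25}.

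The feedback in \cite{XS24} acts on an auxiliary process generated by the worst-case disturbances. The follower's control therefore stays the same whatever disturbance actually occurs. It is natural to try to extend the result to a follower who observes the true state. Without uncertainty this costs the leader nothing, since in a zero-sum game all optimal responses give her the same payoff. In \cite{XS24}, however, the players fear different disturbances. Two strategies that are equally good in the follower's worst case may differ in the leader's.

In this paper we determine how far the leader's guarantee extends. Let $V_\op$ be her value in \cite{XS24}. Let $V_\ob$ be the most she can guarantee against all optimal strategies of a state-observing follower. Let $V_\fu$ be her value when the follower knows both disturbances. We call $V_\op-V_\fu$ her {\it rent}. Throughout, the penalty weights are continuous and the follower's problem satisfies the uniform convexity-concavity conditions of \cite{XS24}. The contributions are the following.

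$\bullet$ We characterize everything an optimal follower can do by an energy inequality at stopping times (Theorem \ref{thm:attain}). This gives an exact formula for the leader's guarantee (Theorem \ref{thm:formula}). One optimal strategy, built without knowing $f_1$, holds her to it, and affine strategies approach it.

$\bullet$ For nonnegative state weights, a uniformly positive control weight of the follower, proportional penalties and finite $V_\op$,
\[
V_\op-V_\ob\ \geqslant\ \frac{\alpha-\alpha_*}{\alpha+\gamma}\,(V_\op-V_\fu).
\]
The constant cannot be increased for any $\alpha>\alpha_*>0$ and $\gamma>0$. A version for indefinite weights holds under a joint convexity condition (Theorems \ref{thm:bound} and \ref{thm:sharp}). Without that condition the loss can be infinite (Example \ref{ex}).

$\bullet$ Suppose that the game without uncertainty is uniformly convex-concave, and that $f_1$ is deterministic and continuous with $f_1(0)\ne0$. Then $V_\ob=V_\fu$ exactly for all large $\alpha,\gamma$. The leader's optimal control comes from one $n\times n$ Riccati equation and does not depend on $\alpha$ (Theorem \ref{thm:collapse}).

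$\bullet$ The equilibrium of \cite{XS24} does extend to an exactly optimal follower whose observation has independent Brownian noise. For each fixed control of the leader, the loss returns if the follower has any positive tolerance and the noise is small enough (Proposition \ref{pro:noise}).

Several ingredients are classical. That state information makes optimal strategies nonunique is known from Ba\c{s}ar \cite{Basar76}; see also \cite{BaBe95}. Robust controllers are parametrized by causal contractions in \cite{DGKF89,LAKG92}. Our stopping inequality is the interpolation condition of Lance \cite{Lance69} and Hopenwasser \cite{Hop80}, for the lattice of stochastic intervals; we give direct proofs that cover nonlinear strategies. Iancu and Trichakis \cite{IT14} stressed that robustly optimal decisions can differ away from the worst case. The first part of Proposition \ref{pro:noise} follows an idea of Bagwell \cite{Bag95}. Li et al. \cite{LZZ26} study a leader facing the worst equilibrium of several followers, through a penalty that tends to infinity. To our knowledge, no earlier work bounds or computes $V_\ob$.

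Section 2 formulates the problem. Section 3 describes the follower's optimal strategies. Section 4 proves the lower bound and its sharpness. Section 5 finds the equilibrium for large attenuation parameters and gives the example. Section 6 closes with open questions.

\section{Preliminaries and problem formulation}

Let $W$ be a one-dimensional Brownian motion with augmented natural filtration $\mathbb F=\{\mathcal F_t\}$. Fix $T>0$, and let $\mathcal T$ be the set of stopping times with values in $[0,T]$. Put $\mathcal H=L^2_{\mathbb F}(0,T;\mathbb R^n)$ and $\mathcal U_i=L^2_{\mathbb F}(0,T;\mathbb R^{m_i})$, with norm $\|\cdot\|$. For a symmetric matrix function $N$, write $|y|_N^2=\langle Ny,y\rangle$ and $\|y\|_N^2=\E\int_0^T|y|_N^2\dd t$. We write $N\gg0$ if $N\geqslant cI$ for some $c>0$. A quadratic form is {\it uniformly positive} if it is at least $c\|\cdot\|^2$ for some $c>0$. The constant $K$ may change from line to line.

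As in \cite{XS24}, the state and the criterion are
\begin{gather}
\dd x=(Ax+B_1u_1+B_2u_2+f)\dd t+(Cx+D_1u_1+D_2u_2+\sigma)\dd W,\quad x(0)=\xi,\label{state}\\
J(u_1,u_2,f)=\E\Big\{\int_0^T\big[\langle Qx,x\rangle+\langle R_1u_1,u_1\rangle+\langle R_2u_2,u_2\rangle\big]\dd t+\langle Gx(T),x(T)\rangle\Big\},
\end{gather}
where $f=f_1+f_2$. The leader announces $u_2\in\mathcal U_2$ and maximizes. The follower chooses $u_1\in\mathcal U_1$ and minimizes. Let $J^0$ denote $J$ when $\xi=0$ and $\sigma=0$. For $\alpha,\gamma>0$, put $\Lambda=\frac\alpha2R_0$ and $\Gamma=\frac\gamma2\hat R_0$. The players' soft-constrained criteria are
\begin{align*}
J_F(u_1,u_2,f)&=J(u_1,u_2,f)-\|f\|_\Lambda^2,& \bar J_F(u_1,u_2)&=\sup_{f\in\mathcal H}J_F(u_1,u_2,f),\\
J_L(u_1,u_2,f)&=J(u_1,u_2,f)+\|f-f_1\|_\Gamma^2,& \bar J_L(u_1,u_2)&=\inf_{f\in\mathcal H}J_L(u_1,u_2,f).
\end{align*}
We use the following assumptions.

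{\bf(A1)} $A,B_i,C,D_i,\sigma,Q,R_i$ are deterministic, measurable and bounded; $Q,R_i,G$ are symmetric; $f_1\in\mathcal H$; and $R_0,\hat R_0$ are deterministic, continuous and positive definite on $[0,T]$.

{\bf(A2)} The forms $u_1\mapsto J^0(u_1,0,0)$ and $f\mapsto\|f\|_\Lambda^2-J^0(0,0,f)$ are uniformly positive.

By \cite{SLY16}, (A2) amounts to assumptions (A4) and (A5) of \cite{XS24}. It implies that $\bar J_F(\cdot,u_2)$ has a unique minimizer $\bar u_1=\bar u_1(u_2)$. This is the follower's response in \cite{XS24}. Let $\Phi(u_2)$ be the minimum.

The follower knows $W$, $u_2$ and his own control. If he also observes $x$, he can read $\int_0^tf\,\dd s$ from (\ref{state}). We therefore use nonanticipative strategies, as in \cite{BL08}.

\begin{mydef}
A map between spaces of processes is nonanticipative if, for every $\tau\in\mathcal T$, inputs that agree a.e.\ on $[0,\tau]$ have outputs that agree a.e.\ on $[0,\tau]$. A strategy is a nonanticipative map $\beta:\mathcal H\to\mathcal U_1$. It is optimal against $u_2$, written $\beta\in\mathcal B(u_2)$, if
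\[
J_F(\beta(f),u_2,f)\leqslant\Phi(u_2)\quad\text{for all }f\in\mathcal H.
\]
\end{mydef}

Every Lipschitz state feedback defines a strategy, and Lemma \ref{lem:square} shows that no strategy guarantees less than $\Phi(u_2)$. As in \cite{XS24}, the leader uses open-loop controls, and the follower draws no inference about $f_1$ from $u_2$. Define
\begin{gather*}
L_\op(u_2)=\bar J_L(\bar u_1(u_2),u_2),\qquad L_\fu(u_2)=\inf_{u_1\in\mathcal U_1}\bar J_L(u_1,u_2),\\
L_\ob(u_2)=\inf_{\beta\in\mathcal B(u_2)}\ \inf_{f\in\mathcal H}J_L(\beta(f),u_2,f).
\end{gather*}
Let $V_\op,V_\fu,V_\ob$ be their suprema over $u_2$. Then $V_\op$ is the value of Problem (Sup-Inf) in \cite{XS24}, and our problem is the following.

\medskip
Problem {\bf(Obs)}: Maximize $L_\ob(u_2)$ over $u_2\in\mathcal U_2$.
\medskip

The constant strategy $\bar u_1$ is optimal, so $L_\fu\leqslant L_\ob\leqslant L_\op$. We shall need one known result.

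\begin{mypro}[{\cite[Theorem 4.3]{Sun21}}]\label{pro:sun}
Consider $\dd x=(Ax+Bu)\dd t+(Cx+Du)\dd W$, $x(0)=0$, with $u=(u',u'')$ and a quadratic cost with weights $Q,R,G$. Let all data be deterministic and bounded. Suppose the cost is uniformly positive on $\{u''=0\}$ and uniformly negative on $\{u'=0\}$. Then
\[
\dot P+PA+A^\top P+C^\top PC+Q-(PB+C^\top PD)(R+D^\top PD)^{-1}(B^\top P+D^\top PC)=0,
\]
with $P(T)=G$, has a symmetric solution on $[0,T]$ for which the two diagonal blocks of $R+D^\top PD$ are uniformly positive and uniformly negative, respectively.
\end{mypro}

In particular, $R+D^\top PD$ has a bounded inverse. The one-player case, due to \cite{SLY16}, is included by letting $u''$ have no effect on the state.

\section{Robust strategies for the follower}

Throughout this section (A1)--(A2) hold and $u_2$ is fixed.

\subsection{Attainable pairs}

Apply Proposition \ref{pro:sun} to the game between $u_1$ and $f$. It gives a solution of
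\begin{equation}\label{ric}
\dot P+PA+A^\top P+C^\top PC+Q+P\Lambda^{-1}P-\Theta^\top\tR\Theta=0,\quad P(T)=G,
\end{equation}
where $\tR=R_1+D_1^\top PD_1\gg0$ and $\Theta=-\tR^{-1}(B_1^\top P+D_1^\top PC)$. Put $\tilde\sigma=D_2u_2+\sigma$. Let $(\varphi,\zeta)$ solve the linear backward equation
\begin{equation}\label{bsde}
\left\{\begin{aligned}
\dd\varphi&=-\big[(A^\top+P\Lambda^{-1})\varphi+C^\top(\zeta+P\tilde\sigma)+PB_2u_2+\Theta^\top k\big]\dd t+\zeta\,\dd W,\\
\varphi(T)&=0,\qquad k:=B_1^\top\varphi+D_1^\top(\zeta+P\tilde\sigma).
\end{aligned}\right.
\end{equation}
The {\it coordinates} of a pair $(u_1,f)$ with state $x$ are
\begin{equation}\label{coord}
v=u_1-\Theta x+\tR^{-1}k,\qquad w=f-\Lambda^{-1}(Px+\varphi).
\end{equation}
Each of the pairs $(u_1,f)$, $(v,f)$, $(v,w)$ determines the other two through a linear SDE. These changes of variables are continuous, affine and nonanticipative bijections of $\mathcal U_1\times\mathcal H$. Their linear parts do not depend on $u_2$.

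\begin{mylem}\label{lem:square}
For every pair $(u_1,f)$,
\begin{equation}\label{square}
J_F(u_1,u_2,f)=\Phi(u_2)+\|v\|_{\tR}^2-\|w\|_\Lambda^2.
\end{equation}
The pair with $v=w=0$ is the unique saddle point $(\bar u_1,\bar f)$ of $J_F(\cdot,u_2,\cdot)$. Every strategy $\beta$ satisfies $J_F(\beta(\bar f),u_2,\bar f)\geqslant\Phi(u_2)$.
\end{mylem}

\begin{proof}
Apply It\^o's formula to $\langle Px,x\rangle+2\langle\varphi,x\rangle$, and add the integrand of $J_F$ to the drift. The terms containing $u_1$ sum to $|v|^2_{\tR}-|\Theta x-\tR^{-1}k|^2_{\tR}$. Those containing $f$ sum to $-|w|_\Lambda^2+|Px+\varphi|^2_{\Lambda^{-1}}$. After $|v|^2_{\tR}-|w|_\Lambda^2$ is set aside, the part quadratic in $x$ vanishes by (\ref{ric}), and the linear part by (\ref{bsde}). So (\ref{square}) holds with some constant in place of $\Phi(u_2)$.

Hence $v=w=0$ gives a critical point. By (A2) it is the unique saddle point. This identifies the constant and gives the last assertion.
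\end{proof}

Define the {\it deficit} of a pair by
\begin{equation}
d(u_1,f)=\sup_{\tau\in\mathcal T}\E\int_0^\tau\big(|v|_{\tR}^2-|w|_\Lambda^2\big)\dd t\ \geqslant0,
\end{equation}
and let $\mathcal A(u_2)$ be the set of pairs with zero deficit.

\begin{mythm}\label{thm:attain}
Let (A1)--(A2) hold.

(i) There is $\beta\in\mathcal B(u_2)$ with $\beta(\hat f)=\hat u$ if and only if $(\hat u,\hat f)\in\mathcal A(u_2)$.

(ii) There is $\beta^*\in\mathcal B(u_2)$, not depending on $f_1,\gamma,\hat R_0$, such that the pairs $(\beta^*(f),f)$ are dense in $\mathcal A(u_2)$.
\end{mythm}

\begin{proof}
(i) Let $(\hat v,\hat w)$ be the coordinates of $(\hat u,\hat f)$. Suppose that $\beta$ is optimal and $\beta(\hat f)=\hat u$. Given $\tau$, let $(u^\tau,f^\tau)$ have coordinates $(\hat v,\hat w)1_{[0,\tau]}$. This pair agrees with $(\hat u,\hat f)$ on $[0,\tau]$, so $u=\beta(f^\tau)-u^\tau$ vanishes there. Adding $u$ to $u^\tau$ changes the coordinates only after $\tau$, where they were zero. By (\ref{square}), the derivative of $J_F(\cdot,u_2,f^\tau)$ at $u^\tau$ in the direction $u$ is zero. Convexity now gives
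\[
\Phi(u_2)\geqslant J_F(\beta(f^\tau),u_2,f^\tau)\geqslant J_F(u^\tau,u_2,f^\tau)=\Phi(u_2)+\E\int_0^\tau\big(|\hat v|_{\tR}^2-|\hat w|_\Lambda^2\big)\dd t.
\]
Thus the deficit is zero.

Conversely, let the deficit be zero. For $g\in\mathcal H$, put $\rho(g)=\inf\{t:\int_0^t|g|^2\dd s>0\}\wedge T$. Define $\beta(f)$ by prescribing $v=\hat v1_{[0,\rho]}$, where $\rho=\rho(f-\hat f)$. This map is nonanticipative and $\beta(\hat f)=\hat u$. Since $w=\hat w$ on $[0,\rho]$, (\ref{square}) gives
\[
J_F(\beta(f),u_2,f)-\Phi(u_2)\leqslant\E\int_0^\rho\big(|\hat v|_{\tR}^2-|\hat w|_\Lambda^2\big)\dd t\leqslant0.
\]

(ii) Write $f\sim f'$ if $\rho(f-f')>0$ a.s. This is an equivalence relation. We first find a dense sequence $(u^i,f^i)$ in $\mathcal A(u_2)$ with pairwise inequivalent $f^i$.

List a countable dense subset so that each point occurs infinitely often. Move the $i$th term by at most $1/i$, as follows. Keep $v$, add a small nonzero constant vector to $w$ on $\{w=0\}$, and multiply the result by $\lambda>1$ close to $1$. Neither step decreases $|w|_\Lambda$, so the deficit stays zero. Different $\lambda$ give inequivalent disturbances, because $(v,f)$ determines $w$ nonanticipatively and $w$ is now nowhere zero. So only finitely many $\lambda$ give a disturbance equivalent to an earlier one, and we avoid them.

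If $f\sim f^i$, let $\beta^*(f)$ be given by the strategy constructed in (i) for $(u^i,f^i)$. If there is no such $i$, let $\beta^*(f)=\bar u_1$. The optimality inequality holds for each $f$. Suppose $f=f'$ on $[0,\tau]$. By Blumenthal's zero-one law, either $\tau=0$ a.s.\ or $f\sim f'$. In the second case the same strategy is applied to both. Hence $\beta^*$ is nonanticipative.
\end{proof}

\subsection{Affine strategies}

The strategies above switch at the slightest deviation of $f$. We next approximate their outcomes by affine strategies that use one scalar filter.

\begin{mylem}\label{lem:affine}
Let $N$ be a deterministic matrix function with $0\ll N\leqslant\Lambda$. Suppose $(\hat v,\hat w)\in\mathcal U_1\times\mathcal H$ satisfies
\[
\E\int_0^\tau|\hat v|^2_{\tR}\,\dd t\leqslant\E\int_0^\tau|\hat w|_N^2\,\dd t\quad\text{for all }\tau\in\mathcal T.
\]
For each $\eta>0$ there is a linear nonanticipative map $\Delta:\mathcal H\to\mathcal U_1$ with
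\begin{equation}\label{contr}
\|\Delta w\|_{\tR}\leqslant\|w\|_N\ \ (w\in\mathcal H),\qquad\|\Delta\hat w-\hat v\|_{\tR}^2\leqslant\eta.
\end{equation}
For every $u_2$, the rule $v=\Delta w$ defines a continuous affine strategy $\beta\in\mathcal B(u_2)$. Any pair $(u_1,f)$, with coordinates $(v,w)$, satisfies
\begin{equation}\label{stab}
\|\beta(f)-u_1\|\leqslant K\|\Delta w-v\|.
\end{equation}
Here $K$ depends only on $T$ and on bounds for the coefficients and for $P,\tR^{-1},\Lambda^{-1},N$.
\end{mylem}

\begin{proof}
The process $S_t=\int_0^t(|\hat v|_{\tR}^2-|\hat w|_N^2)\dd s$ is continuous, with an integrable supremum. By hypothesis its Snell envelope starts at zero (see \cite[Appendix D]{KS98} for Snell envelopes). The martingale part $M$ of the envelope is continuous, with $M_0=0$ and $M\geqslant S$. Put $b=\eta+M-S\geqslant\eta$. For $w\in\mathcal H$, solve pathwise the scalar equation
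\begin{equation}\label{filter}
b\,\dot m=\langle N\hat w,\,w-m\hat w\rangle.
\end{equation}
Then
\[
\dd(bm^2)=\big(|w|_N^2-|w-m\hat w|_N^2-m^2|\hat v|_{\tR}^2\big)\dd t+m^2\dd M.
\]
Localization and monotone convergence give
\begin{equation}\label{energy}
\E\int_0^t|m\hat v|_{\tR}^2\,\dd s\leqslant\eta\,m(0)^2+\E\int_0^t|w|_N^2\,\dd s.
\end{equation}
Set $\Delta w=m\hat v$ with $m(0)=0$. This gives the first part of (\ref{contr}). If $w=\hat w$, then $1-m$ solves (\ref{filter}) with input $0$ and initial value $1$. So (\ref{energy}) also gives the second part.

Now fix a pair $(u_1,f)$. Keeping $f$ and changing $v$ by $y$ changes $w$ by $\mathcal Vy=-\Lambda^{-1}P\,\delta x$, where $\delta x$ is the change of state. The usual SDE estimate gives $\E|\mathcal Vy(t)|^2\leqslant K\E\int_0^t|y|^2\dd s$. With (\ref{energy}), this yields $\|(\Delta\mathcal V)^i\|^2\leqslant(KT)^i/i!$. The closed-loop equation $v+y=\Delta(w+\mathcal Vy)$ therefore has the unique solution
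\[
y=\sum_{i\geqslant0}(\Delta\mathcal V)^i(\Delta w-v).
\]
This proves (\ref{stab}). Taking $u_1=0$ shows that $\beta$ is continuous, affine and nonanticipative. It is optimal by (\ref{square}), (\ref{contr}) and $N\leqslant\Lambda$.
\end{proof}

\subsection{Noisy observation}

Let $z^f$ solve $\dd z=(Az+f)\dd t+Cz\,\dd W$, $z(0)=0$. The follower can compute $x-z^f$ himself. We thus model a noisy state sensor by
\[
Y^f(t)=\int_0^tz^f\dd s+\nu W'(t),\qquad\nu>0,
\]
where $W'$ is an independent $n$-dimensional Brownian motion on a product space. A {\it $\nu$-strategy} is a progressively measurable functional of $(W,Y^f)$ whose output $\pi(f)$ is square integrable for each $f\in\mathcal H$. Its {\it cost} is $\sup_fJ_F(\pi(f),u_2,f)$.

\begin{mypro}\label{pro:noise}
Let (A1)--(A2) hold and fix $u_2$.

(i) Every $\nu$-strategy costs at least $\Phi(u_2)$. Equality holds only if $\pi(f)=\bar u_1$ for all $f$.

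(ii) Let $\eta>0$ and $\ell>L_\ob(u_2)$. For all small $\nu$, some $\nu$-strategy costs at most $\Phi(u_2)+\eta$ and satisfies $\inf_fJ_L(\pi(f),u_2,f)<\ell$.
\end{mypro}

\begin{proof}
Given $W$, the processes $Y^f$ differ by Cameron--Martin shifts. So the laws of $(W,Y^f)$, $f\in\mathcal H$, are mutually equivalent. Also, a process adapted to $(W,W')$ is $\mathbb F$-adapted once the path of $W'$ is frozen. By Fubini's theorem, our earlier inequalities extend to such processes.

(i) By Lemma \ref{lem:square} and (A2), $J_F(\pi(\bar f),u_2,\bar f)\geqslant\Phi(u_2)+c\|\pi(\bar f)-\bar u_1\|^2$ with $c>0$. Cost $\Phi(u_2)$ forces $\pi(\bar f)=\bar u_1$. Since $\bar u_1$ is a functional of $W$, equivalence of the laws gives $\pi(f)=\bar u_1$ for all $f$.

(ii) By Theorem \ref{thm:attain}(i) and Lemma \ref{lem:affine} with $N=\Lambda$, there are $\hat f$ and a strategy $\beta$ as in that lemma with $J_L(\beta(\hat f),u_2,\hat f)<\ell$. Replace $\beta$ by $(1-\lambda)\beta+\lambda\bar u_1$, with $\lambda>0$ so small that this inequality persists. By convexity in $u_1$ and uniform concavity of $J_F(\bar u_1,u_2,\cdot)$, there is $c\in(0,1)$ with
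\begin{equation}\label{margin}
J(\beta(g),u_2,g)\leqslant\Phi(u_2)+\|g\|_\Lambda^2-c\|g-\bar f\|_\Lambda^2\quad\text{for all }g.
\end{equation}

Extend all processes by zero to negative times and put $\varepsilon=\nu^{1/4}$. Estimate $f$ by $g$, where
\[
\tilde z(t)=\frac{Y^f(t)-Y^f(t-\nu)}\nu,\quad F(t)=\tilde z(t)-\int_0^tA\tilde z\,\dd s-\int_0^tC\tilde z\,\dd W,\quad g(t)=\frac{F(t)-F(t-\varepsilon)}\varepsilon.
\]
Set $\pi(f)=\beta(g)$. It is computed from $(W,Y^f)$ by equations driven by $W$, and by equivalence of the laws one version serves all $f$.

Since $\E|z^f(t)-z^f(s)|^2\leqslant K|t-s|\|f\|^2$, we have $\|\tilde z-z^f\|\leqslant K\sqrt\nu(1+\|f\|)$. Hence
\[
\|g-f^\varepsilon\|\leqslant K\varepsilon(1+\|f\|),\qquad f^\varepsilon(t):=\frac1\varepsilon\int_{t-\varepsilon}^tf\,\dd s.
\]
Below, $o(1)$ tends to zero with $\nu$, uniformly in $f$. Jensen's inequality and the continuity of $\Lambda$ give $\|g\|^2_\Lambda\leqslant\|f\|_\Lambda^2+o(1)(1+\|f\|^2)$. Moreover $|\int_0^t(f-f^\varepsilon)\dd s|^2\leqslant\varepsilon\int_0^T|f|^2\dd s$, so Gronwall's inequality gives $\E\sup_t|z^f-z^g|^2\leqslant o(1)(1+\|f\|^2)$. From (\ref{margin}) and $\|\beta(g)\|\leqslant K(1+\|f\|)$ we obtain
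\[
J_F(\pi(f),u_2,f)-\Phi(u_2)\leqslant\|g\|_\Lambda^2-\|f\|_\Lambda^2-c\|g-\bar f\|_\Lambda^2+o(1)(1+\|f\|^2).
\]
The right side is at most $c\|\bar f\|_\Lambda^2-\frac c2\|f\|_\Lambda^2+o(1)(1+\|f\|^2)$, which for small $\nu$ is negative outside a fixed ball. On that ball the right side is at most $o(1)$. This bounds the cost. Finally, for $f=\hat f$ we have $g\to\hat f$, so $\pi(\hat f)\to\beta(\hat f)$.
\end{proof}

By (i), the equilibrium of \cite{XS24} is unchanged for an exactly optimal follower with this sensor. By (ii), the loss computed below is not peculiar to exact observation. The noise threshold in (ii) may depend on $u_2$.

\section{Robust guarantee for the leader}

\subsection{An exact formula}

A short burst of disturbance at time zero hardly moves the state. It does give the follower room to deviate without losing optimality. For the leader's adversary, the price of one unit of this room is
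\[
\kappa=\min_{e\ne0}\frac{\langle\Gamma(0)e,e\rangle}{\langle\Lambda(0)e,e\rangle}.
\]

\begin{mythm}\label{thm:formula}
Let (A1)--(A2) hold. For every $u_2$,
\begin{align}
L_\ob(u_2)&=\inf_{u_1,f}\big\{J_L(u_1,u_2,f)+\kappa\,d(u_1,f)\big\}\label{exact}\\
&\leqslant\inf_{u_1}\big\{\bar J_L(u_1,u_2)+\kappa\,[\bar J_F(u_1,u_2)-\Phi(u_2)]\big\}.\label{penalty}
\end{align}
The infimum over $\mathcal B(u_2)$ that defines $L_\ob(u_2)$ is attained by $\beta^*$. It is unchanged if only continuous affine strategies are allowed.
\end{mythm}

\begin{proof}
By Theorem \ref{thm:attain}(i), $L_\ob(u_2)$ is the infimum of $J_L$ over $\mathcal A(u_2)$. This gives ``$\geqslant$'' in (\ref{exact}). Since $J_L$ is continuous, the last two assertions follow from Theorem \ref{thm:attain}(ii) and Lemma \ref{lem:affine}.

For ``$\leqslant$'', take any pair $(u_1,f)$, with coordinates $(v,w)$ and deficit $d$. For $s\in(0,T)$ let
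\[
Z=\esssup_{\tau\in\mathcal T,\ \tau\geqslant s}\E\Big[\int_s^\tau\big(|v|^2_{\tR}-|w|^2_\Lambda\big)\dd t\,\Big|\,\mathcal F_s\Big]\geqslant0,\qquad Z_t=\E[Z|\mathcal F_t].
\]
The mean $\E Z$ is the supremum of the corresponding expectations, so $\E Z\to d$ as $s\downarrow0$. Let $e$ attain $\kappa$, and put
\[
j(t)=\Big(\frac{Z_t}{s\,|e|^2_{\Lambda(t)}}\Big)^{1/2}e\,1_{[0,s]}(t),\qquad v^s=v1_{(s,T]},\qquad w^s=j+w1_{(s,T]}.
\]
For every $\tau\in\mathcal T$, we have $\E\int_0^{\tau\wedge s}Z_t\,\dd t=\E[Z(\tau\wedge s)]$. Hence
\[
\E\int_0^\tau\big(|v^s|_{\tR}^2-|w^s|^2_\Lambda\big)\dd t\leqslant\E\big[Z1_{\{\tau>s\}}\big]-\E\Big[Z\,\frac{\tau\wedge s}s\Big]\leqslant0.
\]
So the pair $(u_1^s,f^s)$ with coordinates $(v^s,w^s)$ lies in $\mathcal A(u_2)$.

As $s\downarrow0$, we have $\|j\|^2_\Gamma\to\kappa d$, $j\to0$ weakly, and $\E(\int_0^T|j|\dd t)^2\leqslant s\|j\|^2\to0$. Write the state equation in terms of $(v,w)$. Since $j$ enters only its drift, $\E\sup_t|x^s-x|^2\to0$. By (\ref{coord}), $u_1^s\to u_1$ and $f^s-j\to f$ in norm. Therefore $J_L(u_1^s,u_2,f^s)\to J_L(u_1,u_2,f)+\kappa d$, which proves (\ref{exact}).

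Finally, given $(u_1,f)$ and $\tau$, keep $u_1$ and replace $f$ after $\tau$ by the feedback $\Lambda^{-1}(Px+\varphi)$. The coordinates are unchanged on $[0,\tau]$, and $w=0$ afterwards. By (\ref{square}),
\[
\bar J_F(u_1,u_2)-\Phi(u_2)\geqslant\E\int_0^\tau\big(|v|^2_{\tR}-|w|_\Lambda^2\big)\dd t.
\]
Thus $d(u_1,f)\leqslant\bar J_F(u_1,u_2)-\Phi(u_2)$, and (\ref{penalty}) follows.
\end{proof}

\begin{Remark}
The optimal strategy most favorable to the leader is easier to find. Optimality means $J\leqslant\Phi(u_2)+\|f\|_\Lambda^2$. The rule $v=|w|_\Lambda\tR^{-1/2}e$, with a unit vector $e\in\mathbb R^{m_1}$, gives a Lipschitz closed-loop SDE and equality for every $f$. Against it the leader secures $\Phi(u_2)+\|f_1\|^2_{(\Lambda^{-1}+\Gamma^{-1})^{-1}}$. So our loss concerns what she can guarantee. It does not occur for every optimal strategy.
\end{Remark}

\subsection{The lower bound}

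We need one more assumption. Under (A2), it holds for all large $\gamma$.

{\bf(A3)} The form $(u_1,f)\mapsto J^0(u_1,0,f)+\|f\|_\Gamma^2$ is uniformly positive.

The quadratic parts of $\bar J_F(\cdot,u_2)$ and $\bar J_L(\cdot,u_2)$ are
\[
H_F(u)=\sup_f\big[J^0(u,0,f)-\|f\|_\Lambda^2\big],\qquad H_L(u)=\inf_f\big[J^0(u,0,f)+\|f\|_\Gamma^2\big].
\]
Under (A1)--(A3), the number $h=\sup_{u\ne0}H_F(u)/H_L(u)$ lies in $[1,\infty)$.

We call the data {\it standard} if (A1) holds, $Q\geqslant0$, $G\geqslant0$, $R_1\gg0$ and $\hat R_0=R_0$. Then (A3) is automatic and $\kappa=\gamma/\alpha$. Also, (A2) holds exactly when $\alpha$ exceeds the critical level
\[
\alpha_*=2\sup_{f\ne0}J^0(0,0,f)/\|f\|^2_{R_0}.
\]

\begin{mythm}\label{thm:bound}
Let (A1)--(A3) hold and put $\theta=1/(1+\kappa h)$. Then $L_\ob\leqslant(1-\theta)L_\op+\theta L_\fu$ on $\mathcal U_2$. If $V_\op<\infty$, then
\begin{equation}\label{main}
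V_\op-V_\ob\geqslant\theta\,(V_\op-V_\fu),
\end{equation}
and so $V_\ob=V_\op$ if and only if the rent is zero. For standard data, $\theta\geqslant(\alpha-\alpha_*)/(\alpha+\gamma)$.
\end{mythm}

\begin{proof}
Fix $u_2$ and let $\hat u$ minimize $\bar J_L(\cdot,u_2)$. Then
\[
\bar J_L(u_1,u_2)=L_\fu(u_2)+H_L(u_1-\hat u),\qquad\bar J_F(u_1,u_2)=\Phi(u_2)+H_F(u_1-\bar u_1).
\]
In particular, $H_L(\bar u_1-\hat u)=L_\op(u_2)-L_\fu(u_2)$. Take $u_1=\bar u_1+\theta(\hat u-\bar u_1)$ in (\ref{penalty}). This gives
\[
L_\ob(u_2)\leqslant L_\fu(u_2)+\big[(1-\theta)^2+\kappa h\theta^2\big]H_L(\bar u_1-\hat u).
\]
The bracket equals $1-\theta$, which proves the first claim. Taking suprema gives (\ref{main}).

For standard data, write $J^0(u,0,f)=\|u\|_{R_1}^2+\|\mathcal Su+\mathcal S'f\|^2$, where $\mathcal Su+\mathcal S'f=(Q^{1/2}x,G^{1/2}x(T))$. By definition, $\|\mathcal S'f\|^2\leqslant\frac{\alpha_*}2\|f\|_{R_0}^2$. If $\alpha_*=0$, then $h=1$. Otherwise, with $a=\|\mathcal Su\|$,
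\begin{align*}
H_F(u)-\|u\|_{R_1}^2&\leqslant\sup_{r\geqslant0}\Big[(a+r)^2-\frac\alpha{\alpha_*}r^2\Big]=\frac{a^2}{1-\alpha_*/\alpha},\\
H_L(u)-\|u\|_{R_1}^2&\geqslant\inf_{r\geqslant0}\Big[(a-r)^2+\frac\gamma{\alpha_*}r^2\Big]=\frac{a^2}{1+\alpha_*/\gamma}.
\end{align*}
In both cases $\kappa h\leqslant(\gamma+\alpha_*)/(\alpha-\alpha_*)$, which is the last claim.
\end{proof}

\subsection{Sharpness}

\begin{mythm}\label{thm:sharp}
Fix $\alpha>\alpha_*>0$ and $\gamma>0$. Over all standard data with critical level $\alpha_*$ and finite positive rent,
\[
\inf\frac{V_\op-V_\ob}{V_\op-V_\fu}=\frac{\alpha-\alpha_*}{\alpha+\gamma}.
\]
\end{mythm}

\begin{proof}
Only ``$\leqslant$'' remains. Take $T=1$, $f_1=0$, $R_0=\hat R_0=1$ and the scalar data
\[
\dd x=(B_1u_1+f)\dd t,\quad x(0)=1,\qquad J=\E\Big[\int_0^1(u_1^2-u_2^2)\dd t+g\,x(1)^2\Big].
\]
Here $g=\alpha_*/2$ and $B_1=\sqrt{b/s}\,1_{[0,s]}$, with $b>0$ and $s\in(0,1)$. The critical level is $\alpha_*$. In all three problems $u_2=0$ is optimal, and we drop it from the notation. Put
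\[
\varepsilon=\frac2\alpha,\quad\delta=\frac2\gamma,\quad q_t=\frac1{1/g-\varepsilon(1-t)},\quad p_t=\frac1{1/g+\delta(1-t)}.
\]
The first-order conditions for $J_F$ and for $J_L$ are solved by a constant $f$ and a control $u_1=yB_1/b$ with $y\in\mathbb R$. For such controls,
\[
\bar J_F(y)=y^2/b+q_0(1+y)^2,\qquad\bar J_L(y)=y^2/b+p_0(1+y)^2.
\]
These parabolas have different minimizers. So $\Phi,V_\op,V_\fu$ do not depend on $s$, and the rent is finite and positive.

Let $(u_1,f)$ be any adapted pair with zero deficit. Here $\varphi=0$, $P(s)=q_s$ and $P(0)=\Phi$. The computation in Lemma \ref{lem:square} on $[0,s]$, together with the deficit condition at $\tau=s$, gives
\begin{equation}\label{budget}
\E\Big[\int_0^s\Big(u_1^2-\frac{f^2}\varepsilon\Big)\dd t+q_sx(s)^2\Big]-\Phi\leqslant0.
\end{equation}
Minimizing pathwise over $f$ on $[s,1]$ gives
\[
J_L\geqslant\E\Big[\int_0^s\Big(u_1^2+\frac{f^2}\delta\Big)\dd t+p_sx(s)^2\Big].
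\]
Let $0<\lambda<\kappa=\varepsilon/\delta$, and add $\lambda$ times the left side of (\ref{budget}) to this lower bound. Apply the Cauchy--Schwarz inequality to $1=x(s)-\int_0^sB_1u_1\dd t-\int_0^sf\,\dd t$. We obtain
\[
V_\ob\geqslant\Big[\frac b{1+\lambda}+\frac s{1/\delta-\lambda/\varepsilon}+\frac1{p_s+\lambda q_s}\Big]^{-1}-\lambda\Phi.
\]
Let $s\downarrow0$ and then $\lambda\uparrow\kappa$. This yields
\begin{align*}
\liminf_{s\downarrow0}V_\ob&\geqslant\Big[\frac b{1+\kappa}+\frac1{p_0+\kappa q_0}\Big]^{-1}-\kappa\Phi=\min_y\big\{\bar J_L(y)+\kappa[\bar J_F(y)-\Phi]\big\}\\
&=V_\fu+\frac{\kappa h_b}{1+\kappa h_b}(V_\op-V_\fu),
\end{align*}
where $h_b=(1+bq_0)/(1+bp_0)$ is the ratio of the leading coefficients of the parabolas. The infimum in the theorem is thus at most $1/(1+\kappa h_b)$. As $b\to\infty$, $\kappa h_b\to(\gamma+\alpha_*)/(\alpha-\alpha_*)$.
\end{proof}

\section{Robust Stackelberg equilibrium with state observation}

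In the last proof the follower had to act before any disturbance could give him room. We now show that, for fixed data and large $\alpha,\gamma$, a drift $f_1$ present from the start gives him all the room he needs. We assume the following.

{\bf(A4)} The forms $u_1\mapsto J^0(u_1,0,0)$ and $u_2\mapsto-J^0(0,u_2,0)$ are uniformly positive.

{\bf(A5)} $f_1$ is deterministic and continuous, and $f_1(0)\ne0$.

Put $B=(B_1,B_2)$, $D=(D_1,D_2)$ and $R=\mathrm{diag}(R_1,R_2)$. Consider
\begin{equation}\label{ric2}
\left\{\begin{aligned}
&\dot\Sigma+\Sigma A+A^\top\Sigma+C^\top\Sigma C+Q-\Sigma\Gamma^{-1}\Sigma-\Xi^\top\mathcal R\Xi=0,&&\Sigma(T)=G,\\
&\dot\psi+(A+B\Xi-\Gamma^{-1}\Sigma)^\top\psi+(C+D\Xi)^\top\Sigma\sigma+\Sigma f_1=0,&&\psi(T)=0,
\end{aligned}\right.
\end{equation}
where $\mathcal R=R+D^\top\Sigma D$ and $\Xi=-\mathcal R^{-1}(B^\top\Sigma+D^\top\Sigma C)$. Let $x^*$ solve (\ref{state}) with
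\begin{equation}\label{star}
\begin{pmatrix}u_1^*\\u_2^*\end{pmatrix}=\Xi x^*-\mathcal R^{-1}(B^\top\psi+D^\top\Sigma\sigma),\qquad f^*=f_1-\Gamma^{-1}(\Sigma x^*+\psi).
\end{equation}
None of these objects depends on $\alpha$ or $R_0$.

\begin{mythm}\label{thm:collapse}
Let (A1), (A4) and (A5) hold. There is $\alpha_0$ such that, for all $\alpha,\gamma\geqslant\alpha_0$, assumptions (A2)--(A3) hold, (\ref{ric2}) is solvable, $u_2^*$ is the unique solution of Problem {\bf(Obs)}, and
\[
V_\ob=V_\fu.
\]
Moreover, if $u^\circ$ minimizes $J^0(\cdot,0,f_1)$, then
\begin{equation}\label{persist}
\liminf_{\alpha,\gamma\to\infty}(V_\op-V_\ob)\geqslant J^0(u^\circ,0,0),
\end{equation}
which is positive unless $u^\circ=0$.
\end{mythm}

\begin{proof}
Put $\varepsilon=1/\alpha+1/\gamma$ and take it small. All constants below are independent of $\alpha$ and $\gamma$.

{\it Step 1: the fully informed game.} Assumptions (A2)--(A3) follow from (A4) and the boundedness of $J^0$. When $\Lambda^{-1}$ and $\Gamma^{-1}$ are replaced by zero, the Riccati equations in (\ref{ric}) and (\ref{ric2}) are solvable by Proposition \ref{pro:sun}. By continuous dependence they are solvable for small $\varepsilon$, with $P,\tR^{-1},\Sigma,\mathcal R^{-1},\psi$ uniformly bounded.

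Completing squares as in Lemma \ref{lem:square}, now with $\langle\Sigma x,x\rangle+2\langle\psi,x\rangle$, shows that $(u_1^*,u_2^*,f^*)$ is a critical point of $J_L$. By (A3), $(u_1^*,f^*)$ minimizes $J_L(\cdot,u_2^*,\cdot)$. Hence $u_2^*$ is a critical point of the quadratic function $L_\fu$. Its quadratic part at $a\in\mathcal U_2$ is at most $J^0(0,a,0)$. By (A4), there is $c>0$ with
\begin{equation}\label{concave}
L_\fu(u_2^*+a)\leqslant V_\fu-c\|a\|^2,\qquad V_\fu=L_\fu(u_2^*).
\end{equation}

{\it Step 2: the stopping inequality.} Let $(v^*,w^*)$ be the coordinates of $(u_1^*,f^*)$ for $u_2=u_2^*$. We claim that, for a constant $\mu>0$,
\begin{equation}\label{key}
\E\int_0^\tau|v^*|_{\tR}^2\,\dd t\leqslant\mu\,\E\int_0^\tau|w^*|^2\dd t\quad\text{for all }\tau\in\mathcal T.
\end{equation}
The process $x^*$ solves a linear SDE with uniformly bounded deterministic coefficients, and $u_2^*$ is affine in $x^*$. Matching coefficients shows that (\ref{bsde}) is solved by $\varphi=Ux^*+y$, with $\zeta$ equal to $U$ times the diffusion coefficient of $x^*$. Here $U$ and $y$ solve linear ODEs with uniformly bounded coefficients. Therefore
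\[
|v^*|\leqslant K(1+|x^*|),\qquad|w^*-f_1|\leqslant K\varepsilon(1+|x^*|).
\]
By (A5), there are $r\in(0,T)$ and $c_0>0$ with $|f_1|\geqslant2c_0$ on $[0,r]$. Let
\[
\tau_0=\inf\{t:\ t+|x^*(t)-\xi|^2\geqslant r\}\leqslant r.
\]
On $[0,\tau_0]$ the process $x^*$ is bounded, so $|w^*|\geqslant c_0$ there for small $\varepsilon$. It\^o's formula gives
\[
r\,\mathbb P(\tau\geqslant\tau_0)\leqslant\E\big[\tau\wedge\tau_0+|x^*(\tau\wedge\tau_0)-\xi|^2\big]\leqslant K\,\E[\tau\wedge\tau_0].
\]
Also $\{\tau\geqslant\tau_0\}\in\mathcal F_{\tau_0}$ and $\E[\int_{\tau_0}^T|x^*|^2\dd t\,|\,\mathcal F_{\tau_0}]\leqslant K$. Hence
\[
\E\int_0^\tau|v^*|^2_{\tR}\,\dd t\leqslant K\,\E[\tau\wedge\tau_0]+K\,\mathbb P(\tau\geqslant\tau_0)\leqslant K\,\E[\tau\wedge\tau_0]\leqslant\frac K{c_0^2}\,\E\int_0^\tau|w^*|^2\dd t.
\]

{\it Step 3: other controls of the leader.} Let $u_2=u_2^*+a$. Let $(\hat u,\hat f)$ minimize $J_L(\cdot,u_2,\cdot)$, and let $(\hat v,\hat w)$ be its coordinates for this $u_2$. We claim that
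\begin{equation}\label{close}
\|\hat v-v^*\|+\|\hat w-w^*\|\leqslant K\varepsilon\|a\|.
\end{equation}
Write the form $J^0$ in operator blocks $\mathcal J_{ij}$, $i,j\in\{1,2,f\}$. When $u_2^*$ is changed by $a$, the increment $(\delta u,\delta f)$ of either $(\hat u,\hat f)$ or $(\bar u_1,\bar f)$ satisfies the first-order conditions
\[
\mathcal J_{11}\delta u+\mathcal J_{1f}\delta f+\mathcal J_{12}a=0,\qquad\delta f=S(\mathcal J_{f1}\delta u+\mathcal J_{ff}\delta f+\mathcal J_{f2}a),
\]
with $S=-\Gamma^{-1}$ or $S=\Lambda^{-1}$, respectively. Now $\mathcal J_{11}$ is invertible and $\|S\|\leqslant K\varepsilon$. So both increments lie within $K\varepsilon\|a\|$ of $(-\mathcal J_{11}^{-1}\mathcal J_{12}a,\,0)$. The pair $(\hat v,\hat w)$ is the image of $(\hat u-\bar u_1,\hat f-\bar f)$ under a uniformly bounded linear map that does not depend on $u_2$. This proves (\ref{close}).

{\it Step 4: the value.} For large $\alpha$ we have $\mu I\leqslant\Lambda$. By (\ref{key}), Lemma \ref{lem:affine} applies to $(v^*,w^*)$ with $N=\mu I$. Let $\beta\in\mathcal B(u_2)$ be the resulting strategy. By (\ref{stab}), (\ref{contr}) and (\ref{close}),
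\[
\|\beta(\hat f)-\hat u\|\leqslant K\|\Delta\hat w-\hat v\|\leqslant K(\varepsilon\|a\|+\sqrt\eta).
\]
Since $(\hat u,\hat f)$ is a minimizer,
\[
J_L(\beta(\hat f),u_2,\hat f)=L_\fu(u_2)+J^0(\beta(\hat f)-\hat u,0,0).
\]
Let $\eta\downarrow0$ and use (\ref{concave}). We get
\[
L_\ob(u_2^*+a)\leqslant V_\fu-(c-K\varepsilon^2)\|a\|^2.
\]
On the other hand, $L_\ob(u_2^*)\geqslant L_\fu(u_2^*)=V_\fu$. Once $K\varepsilon^2<c$, this gives both $V_\ob=V_\fu$ and uniqueness.

{\it Step 5: the size of the loss.} At $u_2=u_2^*$ we have $f^*=f_1+O(\varepsilon)$ and $\bar f=O(\varepsilon)$ in $\mathcal H$. The first-order conditions in $u_1$ give
\[
u_1^*-\bar u_1=-\mathcal J_{11}^{-1}\mathcal J_{1f}(f^*-\bar f)=u^\circ+O(\varepsilon).
\]
Also $|H_L(u)-J^0(u,0,0)|\leqslant K\varepsilon\|u\|^2$. So (\ref{persist}) follows from
\[
V_\op-V_\ob\geqslant L_\op(u_2^*)-L_\fu(u_2^*)=H_L(u_1^*-\bar u_1).\qedhere
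\]
\end{proof}

We finish with an example in which (A3) fails.

\begin{Example}\label{ex}
Take the production model of \cite{XS24} with the numerical values used there:
\begin{gather*}
\dd x=\big(\tfrac12x+u_1+u_2+f\big)\dd t+(-x+u_1+u_2)\dd W,\\
J=\E\Big[\int_0^2(x^2+r_1u_1^2+r_2u_2^2)\dd t+x(2)^2\Big].
\end{gather*}
The controls are unconstrained, as in the general theory of \cite{XS24}. That paper asks for $r_1<0<r_2$. We choose
\[
r_1=-0.9,\quad r_2=0.05,\quad f_1=0,\quad R_0=\hat R_0=1,\quad\alpha=2000,\quad\gamma=1/4.
\]
Let $p_\lambda$ solve $\dot p+2p+1+\lambda p^2=0$, $p(2)=1$. For $\lambda\ne0$, It\^o's formula gives
\[
J-\frac{\|f\|^2}\lambda=p_\lambda(0)\xi^2+\E\int_0^2\Big[r_1u_1^2+r_2u_2^2+p_\lambda(u_1+u_2)^2-\frac{(f-\lambda p_\lambda x)^2}\lambda\Big]\dd t.
\]
For $\lambda=0$ and $f=0$, the same identity holds without the two fractions.

The follower's criterion corresponds to $p_F=p_{1/1000}$, and the leader's to $p_L=p_{-8}$. While $1\leqslant p_F\leqslant1000$, we have $0<-\dot p_F\leqslant1+3p_F$. So $1\leqslant p_F\leqslant\frac43e^6<538$. From $-\dot p_L=(1-2p_L)(1+4p_L)$ we get $\frac12<p_L(t)\leqslant\frac12+\frac12e^{-6(2-t)}$. Assumption (A2) holds, because $r_1+p_0\geqslant0.1$ and the map $f\mapsto f-p_Fx/1000$ is boundedly invertible.

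The open-loop response is $\bar u_1=-p_Fu_2/(r_1+p_F)$. Therefore
\[
L_\op(u_2)=p_L(0)\xi^2+\E\int_0^2\Big[r_2+\frac{r_1p_F^2+r_1^2p_L}{(r_1+p_F)^2}\Big]u_2^2\,\dd t.
\]
Since $p_L\leqslant1\leqslant p_F$, the bracket is at most $0.05-0.09$. So the leader's open-loop problem is uniformly concave, its equilibrium is unique, and $V_\op=p_L(0)\xi^2$.

In (\ref{penalty}) we have $\kappa=1/8000$. On $[0,1]$, the coefficient of $u_1^2$ there is
\[
r_1+p_L+\kappa(r_1+p_F)<-0.9+0.51+0.07<0.
\]
Hence $L_\ob(u_2)=-\infty$ for every $u_2$, and $V_\ob=-\infty$.
\end{Example}

\section{Conclusion}

The guarantee of the robust Stackelberg equilibrium in \cite{XS24} extends to an exactly optimal follower with a noisy sensor. Under (A1)--(A3), a finite guarantee extends to all optimal state-observing followers only when the rent is zero. For standard data, the best lower bound on the fraction of the rent lost is $(\alpha-\alpha_*)/(\alpha+\gamma)$. Under (A4)--(A5), the whole rent is lost once $\alpha$ and $\gamma$ are large.

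Two questions remain. Outside the setting of Theorem \ref{thm:collapse} we have the formula (\ref{exact}), but no existence result or Riccati representation for the leader's optimal control. We also do not know whether Proposition \ref{pro:noise}(ii) holds uniformly in that control.

\end{document}
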